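\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Bc}{\overline B}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\avg}{avg}
\title{\bfseries The Weight Budget of Convex Equilibrium Potentials:\\
Optimal Growth Exponents and the Planar Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
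\begin{document}
\maketitle

\begin{abstract}
The known derivative bounds for nonnegative softplus equilibrium networks are governed by one number, $\Lambda=\norm w_1K_A/(1-q)$: the size of the readout times the size of the input weights, divided by the contraction gap. We ask how large $\Lambda$ must be for a network of any width to approximate a convex function within $\eps$. In dimension $n\ge3$, every Lipschitz convex function can be approximated with $\Lambda=O(\eps^{-(n-2)/2})$, and this is optimal up to one logarithm. The lower bound holds for targets arbitrarily $C^2$-close to $|x|^2/2$ which shallow networks with signed weights approximate at bounded norm. In the plane, $\Lambda=O(\log^2(1/\eps))$ suffices. The same rates hold for the path norm of ReLU input convex networks of arbitrary depth. For the Monge--Amp\`ere equation this gives a dichotomy. On the disk, with any positive H\"older density and $C^3$ boundary data, the residual can be driven to zero while $\Lambda$ stays bounded. In every higher dimension there is a H\"older density for which $\Lambda$ must grow polynomially.
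\end{abstract}

\section{Introduction}

Let $B_1$ be the unit ball of $\R^n$, $n\ge2$. Given a positive density $f$ and boundary values $g$, one seeks a convex solution of
\begin{equation}\label{eq:pde}
\det D^2u^*=f\quad\text{in }B_1,\qquad u^*=g\quad\text{on }\partial B_1.
\end{equation}
\citet{vln} approximate $u^*$ by the equilibrium potential
\begin{equation}\label{eq:model}
z^*(x)=\phi(Wz^*(x)+Ax+b),\qquad u_\theta(x)=w^\top z^*(x)+a^\top x+a_0,
\end{equation}
where $\phi(t)=\log(1+e^t)$, the weights $W$ and $w$ are nonnegative, and $\norm W_\infty\le q<1$. Let $K_A$ be the largest Euclidean norm of a row of $A$. We call
\begin{equation}\label{eq:budget}
\Lambda(\theta)=\frac{\norm w_1K_A}{1-q}
\end{equation}
the \emph{weight budget} of the network. In this notation, their Proposition A.2 and Theorems 4.2 and 4.6 bound the first three derivatives of $w^\top z^*$ by $\Lambda$, $\Lambda^2/\norm w_1$ and $4\Lambda^3/\norm w_1^2$.

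Those estimates pass from the weights to the potential. We study the opposite direction. If a convex target has moderate slope and curvature, can it be approximated with a moderate budget? In one variable it can, because a convex function is a positive mixture of hinges whose total weight is the variation of its slope. In several variables the universality of the class does not decide the question. We therefore consider
\[
\Lambda_n(\eps)=\sup_u\ \inf\bigl\{\Lambda(\theta):\norm{u_\theta-u}_{L^\infty(B_1)}\le\eps\bigr\},
\]
where $u$ ranges over the convex $1$-Lipschitz functions. The width, the factor $q$, the biases and the affine readout are all free. We prove that, for small $\eps$,
\begin{equation}\label{eq:main}
\Lambda_2(\eps)\le C\log^2\frac1\eps,\qquad
\frac{c\,\eps^{-(n-2)/2}}{\log(1/\eps)}\le\Lambda_n(\eps)\le C\eps^{-(n-2)/2}\quad(n\ge3).
\end{equation}

The exponent has a probabilistic origin. The network is the value of a stopping problem in which the slope of an affine reward moves at random, and the budget pays only for the \emph{drift} of that slope. To approximate $u(x)$, the slope must come within about $h=\sqrt\eps$ of $\nabla u(x)$. A deterministic tour of all possible slopes has length $h^{1-n}$. A martingale has to pay only when it is reflected at the boundary, and it finds a ball of radius $h$ in time $h^{2-n}$, or $\log(1/h)$ in the plane. We construct a finite walk with this behaviour for every Lipschitz convex target.

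For the lower bound we follow an arbitrary network along a random path of hidden units. This produces a random sequence of convex functions. We show that the wells formed by this sequence at distinct locations have expected total depth $O(\Lambda)$. A small oscillation of the target at scale $h$ forces a well of depth about $h^2$, and there is room for about $h^{-n}$ such oscillations.

Finally, we treat fixed targets. A smoothing iteration shows that every uniformly convex function of class $C^s$, $s>n$, is a $C^2$ limit of networks with bounded budget. For $n=2$ this is exactly the regularity that \eqref{eq:pde} provides from H\"older data. For $n\ge3$ we show that H\"older data are not enough.

\subsection{Related work}
\paragraph{Approximation by convex networks.}
Input convex neural networks (ICNNs) are due to \citet{amos}. Their universality is proved by computing a maximum of affine functions one piece at a time \citep{chen,huang}, and \citet{park} obtain Sobolev rates in terms of the parameter count in this way. The path norm of that construction is the length of the polygonal path through the slopes. Even with the best ordering, it is at least of order $\eps^{-(n-1)/2}$ for a uniformly convex target. Lower bounds are known for the depth \citep{bakaev} and the size \citep{hertrich} of ICNNs. We know of no earlier determination of the weights they require.

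\paragraph{Norm-constrained networks.}
Path norms were introduced as capacity measures; see \citet{neyshabur}. For signed ReLU networks of depth $L$ with a norm bound $K$, the Rademacher argument of \citet[Theorem 3.2]{jiao} gives $K\sqrt L\ge c\eps^{-(n-4)/4}$ on the unit ball of $C^{1,1}$ when $n\ge5$. \citet{yang} give rates for shallow signed networks. The lower bound in \eqref{eq:main} has a larger exponent, starts at $n=3$ and does not involve the depth. No argument that also applies to signed networks can prove it for our targets, since they have bounded signed norm by the Fourier criterion of \citet{breiman}.

\paragraph{Stopping problems and walks on cells.}
\citet{gaubert} interpret ReLU and softplus networks as stopping games, which become one-player problems when the weights are nonnegative. Section~\ref{sec:stopping} starts from a version of their representation. The conductances in Section~\ref{sec:upper} are the finite-volume weights \citep{eymard}, which also appear in the linearization of semi-discrete optimal transport \citep{kitagawa}. It is known that the associated walk has no drift; see \citet{bourabee}. Placing the net on a Moreau envelope is a functional form of the polytope approximation of \citet{dudley}. Our contributions are the use of this walk as a recurrent matrix, with a hitting estimate uniform in the target, and the matching inequality for wells.

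\subsection{Organization and scope}
Section~\ref{sec:prelim} relates the budget to a path norm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two sides of \eqref{eq:main}. Section~\ref{sec:dirichlet} treats fixed targets and the Dirichlet problem. Supporting proofs are collected in the appendices. All results concern what the networks can represent; we make no claims about training and report no experiments.

\section{Assumptions, notation and the path norm}\label{sec:prelim}
A \emph{network} is a system \eqref{eq:model} with finitely many units, together with a number $q\in(0,1)$ such that
\begin{equation}\tag{H}
W\ge0,\qquad w\ge0,\qquad\norm W_\infty\le q.
\end{equation}
Here $\norm\cdot_\infty$ is the largest absolute row sum. We put $\delta=1-q$. By iterating the contraction, one sees that each $z^*_r$ is convex and $(K_A/\delta)$-Lipschitz. It is smooth by the implicit function theorem \citep[Appendix A]{vln}.

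We write $|\cdot|$ for the Euclidean norm and for volume, $B(x,r)$ for an open ball, and $B_r=B(0,r)$. Constants $c,C>0$ depend only on $n$ unless we say otherwise.

A \emph{ReLU potential} is a function $v=w^\top z+a^\top x+a_0$ with $z=(Wz+Ax+b)_+$, where $W,w\ge0$ and $W$ has spectral radius below one. The state is unique, by contraction in a weighted maximum norm. The \emph{path norm} of such a representation is
\[
P(v)=w^\top(I-W)^{-1}\nu,\qquad\nu_r=|A_{r,:}|.
\]
Path norms add under nonnegative linear combinations. They are unchanged by translations of $x$ and by the rescaling $v\mapsto\varrho\,v(\cdot/\varrho)$. Feedforward ReLU ICNNs correspond to nilpotent $W$.

\begin{lemma}[From path norm to budget]\label{lem:convert}
Let $v$ be a ReLU potential with $m$ units, and let $\varrho,\eps>0$. There is a network with $2m$ units such that $\Lambda(\theta)\le P(v)+\eps$ and $|u_\theta-v|\le\eps$ on $\Bc_\varrho$.
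\end{lemma}

\begin{lemma}[Laplacian mass]\label{lem:mass}
Let $F$ be convex on a bounded open convex set $O\subset\R^d$. If $|\nabla F-p|\le L$ almost everywhere in $O$ for some vector $p$, then the measure $\Delta F$ satisfies $\Delta F(O)\le L\Per(O)$.
\end{lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:basic}.

\section{An upper bound from a driftless random walk}\label{sec:upper}
Let $u$ be convex and $1$-Lipschitz on $\Bc_1$. Extend it to $\R^n$ with the same properties, and form the Moreau envelope
\[
U(y)=\min_x\bigl\{u(x)+\tfrac12|x-y|^2\bigr\}.
\]
We use its standard properties: $U$ is convex, $|\nabla U|\le1$, the gradient $\nabla U$ is $1$-Lipschitz, and $U(x+p)\le u(x)+|p|^2/2$ with equality when $p\in\partial u(x)$.

Fix $0<h\le1$. Choose at most $Ch^{-n}$ points such that every point of $\Bc_3$ is within $h$ of one of them. Let $t_j$ be the tangent affine functions of $U$ at these points, and put $p_j=\nabla t_j$ and $F=\max_jt_j$. Then $0\le U-F\le h^2/2$ on $\Bc_3$. Discard repetitions among the $t_j$, and keep only those whose cell
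\[
C_j=\{y\in\Bc_3:t_j(y)=F(y)\}
\]
has positive volume. The remaining cells cover $\Bc_3$ and have distinct slopes. Set
\[
\pi_j=\frac{|C_j|}{|B_3|},\qquad
c_{jk}=\frac{\mathcal H^{n-1}(C_j\cap C_k)}{|p_j-p_k|}\quad(j\ne k),\qquad
\ell_j=t_j+\tfrac12|p_j|^2 .
\]
Finally, let $\Theta(h)=\log(2/h)$ if $n=2$, and $\Theta(h)=h^{2-n}$ if $n\ge3$.

\begin{lemma}[Drift and hitting estimates]\label{lem:cells}
We have $\ell_j\le u$ for every $j$, and
\begin{equation}\label{eq:drift}
\sum_j\Bigl|\sum_{k\ne j}c_{jk}(p_k-p_j)\Bigr|\le\Per(B_3).
\end{equation}
There is a constant $C_1$, depending only on $n$, with the following property. For each $x\in\Bc_1$ there is a set $J$ of indices such that $u(x)-\ell_j(x)\le2h^2$ for $j\in J$, and
\begin{equation}\label{eq:hitting}
\Bigl(\sum_j\pi_j\xi_j\Bigr)^2\le C_1\Theta(h)\sum_{j<k}c_{jk}(\xi_j-\xi_k)^2
\end{equation}
for every vector $\xi\ge0$ that vanishes on $J$.
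\end{lemma}
\begin{proof}
First, $\ell_j(x)=t_j(x+p_j)-|p_j|^2/2\le U(x+p_j)-|p_j|^2/2\le u(x)$.

The outer normal of $C_j$ along a face $C_j\cap C_k$ is $(p_k-p_j)/|p_k-p_j|$. The normal integrates to zero over $\partial C_j$. Hence the $j$th term of \eqref{eq:drift} is at most $\mathcal H^{n-1}(C_j\cap\partial B_3)$, and \eqref{eq:drift} follows.

The function $G_j=U-t_j$ is nonnegative on $\R^n$ and has a $1$-Lipschitz gradient, so $|\nabla G_j|^2\le2G_j$. Therefore
\begin{equation}\label{eq:oncell}
G_j\le h^2/2\quad\text{and}\quad|\nabla U-p_j|\le h\qquad\text{on }C_j.
\end{equation}
Given $x$, choose $p\in\partial u(x)$ and put $y_0=x+p\in\Bc_2$. Let $J$ index the cells that meet $\Bc(y_0,h)$. For $j\in J$, Taylor's formula and \eqref{eq:oncell} give $G_j(y_0)\le2h^2$. Thus
\[
u(x)-\ell_j(x)=G_j(y_0)-\tfrac12|p-p_j|^2\le2h^2.
\]

Regard $\xi$ as a function on $B_3$ that is constant on each cell. Along a ray from $y_0$ it starts at zero, so it is bounded by the sum of its jumps. The rays meeting a face $C_j\cap C_k$ form a set of directions of measure at most $\int_{C_j\cap C_k}|y-y_0|^{1-n}\,d\mathcal H^{n-1}$. Polar coordinates give
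\[
\sum_j\pi_j\xi_j\le C\sum_{j<k}|\xi_j-\xi_k|\int_{C_j\cap C_k}|y-y_0|^{1-n}\,d\mathcal H^{n-1}.
\]
Faces with a nonzero jump avoid $\Bc(y_0,h)$. Moreover, $\Delta F=\sum_{j<k}|p_j-p_k|\,\mathcal H^{n-1}|_{C_j\cap C_k}$ in $B_3$. The Cauchy--Schwarz inequality yields
\[
\Bigl(\sum_j\pi_j\xi_j\Bigr)^2\le C\sum_{j<k}c_{jk}(\xi_j-\xi_k)^2\int_{B_3\setminus B(y_0,h)}|y-y_0|^{2-2n}\,d\Delta F(y).
\]
By \eqref{eq:oncell}, $|\nabla F-\nabla U(y_0)|\le h+r$ almost everywhere on the convex set $B_3\cap B(y_0,r)$. For $r\ge h$, Lemma~\ref{lem:mass} bounds the $\Delta F$-measure of this set by $Cr^n$. A dyadic shell of radius $r$ therefore contributes at most $Cr^{2-n}$ to the integral, and the sum over the shells is at most $C\Theta(h)$.
\end{proof}

\begin{proposition}[One recurrent block]\label{prop:block}
Let $v$ be a ReLU potential with $v\le u$ on $\Bc_1$ and readout slope $|a|\le1$. By adding at most $Ch^{-n}$ units, one obtains a ReLU potential $v'$ with the same two properties such that
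\[
P(v')\le P(v)+C\Theta(h),\qquad u-v'\le2h^2+\tfrac18(u-v)\quad\text{on }\Bc_1.
\]
\end{proposition}
\begin{proof}
Put $\Pi_{jk}=\tau c_{jk}/\pi_j$ for $k\ne j$, and choose the diagonal so that the rows of $\Pi$ sum to one. Let $\lambda=\tau/(8C_1\Theta(h))$. Take $\tau>0$ so small that $\Pi\ge0$ and $\lambda<1$. Since $c_{jk}=c_{kj}$, we have $\pi^\top\Pi=\pi^\top$. Define
\begin{equation}\label{eq:block}
V_j=\max\bigl\{\ell_j,\ (1-\lambda)(\Pi V)_j+\lambda v\bigr\},\qquad v'=\sum_j\pi_jV_j.
\end{equation}

Write $v=w^\top z+a^\top x+a_0$. The functions $z'_j=V_j-\ell_j$ solve
\[
z'_j=\bigl((1-\lambda)(\Pi z')_j+\lambda w^\top z+A'_j\cdot x+b'_j\bigr)_+,\qquad
A'_j=(1-\lambda)\sum_k\Pi_{jk}(p_k-p_j)+\lambda(a-p_j),
\]
with suitable biases $b'_j$. The enlarged recurrent matrix is block triangular and has spectral radius below one. Thus $v'$ is a ReLU potential, with readout slope $\sum_j\pi_jp_j\in\Bc_1$. From $\pi^\top(I-(1-\lambda)\Pi)^{-1}=\pi^\top/\lambda$ and \eqref{eq:drift} we get
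\[
P(v')=P(v)+\frac1\lambda\sum_j\pi_j|A'_j|\le P(v)+\frac\tau\lambda\Per(B_3)+2\le P(v)+C\Theta(h).
\]

Fix $x\in\Bc_1$, and put $\bar e=u(x)-v(x)\ge0$ and $e_j=u(x)-V_j(x)$. At an index where $V_j(x)$ is largest, \eqref{eq:block} gives $V_j(x)\le\max\{\ell_j(x),v(x)\}\le u(x)$. Hence $e\ge0$ and $v'(x)\le u(x)$. Equation~\eqref{eq:block} also gives $e\le\Pi e+\lambda\bar e\one$, and $e_j\le2h^2$ on $J$. The vector $\xi=(e-2h^2\one)_+$ therefore vanishes on $J$, and
\[
\tau\sum_{j<k}c_{jk}(\xi_j-\xi_k)^2\le\tau\sum_{j<k}c_{jk}(\xi_j-\xi_k)(e_j-e_k)=\sum_j\pi_j\xi_j(e-\Pi e)_j\le\lambda\bar e\,\pi^\top\xi.
\]
By \eqref{eq:hitting} and the choice of $\lambda$, this implies $\pi^\top\xi\le\bar e/8$. Finally, $u(x)-v'(x)=\pi^\top e\le2h^2+\pi^\top\xi$.
\end{proof}

\begin{theorem}[Uniform upper bound]\label{thm:upper}
Let $u$ be convex and $1$-Lipschitz on $\Bc_1$, and let $0<\eps\le1/2$. There is a network with at most $C\eps^{-n/2}$ units such that $|u_\theta-u|\le\eps$ on $\Bc_1$ and
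\[
\Lambda(\theta)\le\begin{cases}C\log^2(1/\eps),&n=2,\\ C\eps^{-(n-2)/2},&n\ge3.\end{cases}
\]
The same statement holds for a ReLU potential and its path norm.
\end{theorem}
\begin{proof}
Start from the constant $v_0=u(0)-1$, so that $0\le u-v_0\le2$ on $\Bc_1$. For $k\ge1$, obtain $v_k$ from $v_{k-1}$ by Proposition~\ref{prop:block} with $h=2^{-k}$. Induction gives $0\le u-v_k\le4^{1-k}$. Stop at the first $k$ with $4^{1-k}\le\eps/2$. The number of units is at most $C\sum_{j\le k}2^{nj}$, and the path norm is at most $C\sum_{j\le k}\Theta(2^{-j})$. These sums have the stated orders. Lemma~\ref{lem:convert} converts $v_k$ into a network.
\end{proof}

\section{A lower bound with the same exponent}\label{sec:lower}
\subsection{Stopping times and wells}\label{sec:stopping}
Fix a network with budget $\Lambda$, and put $s=Wz^*+Ax+b$. Run a Markov chain $r_0,r_1,\dots$ on the hidden units, with initial law $w/\norm w_1$ and substochastic transition matrix $W$. It is alive at the times $t<T$, and $\E T\le1/\delta$. If $w=0$, take $T=0$.

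Let $\zeta_0,\zeta_1,\dots$ be standard logistic variables, independent of each other and of the chain. Then $\E(y-\zeta_t)_+=\phi(y)$ for $y\in\R$. For $t<T$ define the random functions
\[
Z_t(x)=\norm w_1\bigl(s_{r_t}(x)-\zeta_t\bigr)_+,\qquad
\ell_t(x)=\norm w_1\bigl(A_{r_t,:}x+b_{r_t}-\zeta_t\bigr),
\]
and set $Z_t=\ell_t=0$ for $t\ge T$. Let $\E_t$ denote expectation given the chain and the $\zeta$'s up to time $t$. Each $Z_t$ is nonnegative, convex and $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:snell}
Z_t=(\ell_t+\E_tZ_{t+1})_+,\qquad\E Z_0=w^\top z^*,\qquad\E\sum_t|\nabla\ell_t|\le\Lambda.
\end{equation}
For a nonempty compact set $G\subset\Bc_1$, the \emph{contact time} $\sigma_G\le T$ is the first $t$ at which $Z_t$ has a zero in $G$.

\begin{lemma}[First contact]\label{lem:contact}
There is an affine function $\ell$ such that $\E Z_{\sigma_G}+\ell\le u_\theta$ on $\R^n$, with equality on $G$.
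\end{lemma}
\begin{proof}
By \eqref{eq:snell}, $Z_t(x)+\sum_{k<t}\ell_k(x)$ is a supermartingale for each $x$. If $x\in G$, it is a martingale up to time $\sigma_G$, because $Z_t(x)>0$ for $t<\sigma_G$. It is dominated by a multiple of the integrable variable $\sum_{t<T}(1+|\zeta_t|)$. Optional stopping gives the claim with $\ell=a^\top x+a_0+\E\sum_{k<\sigma_G}\ell_k$.
\end{proof}

\begin{lemma}[Total depth of wells]\label{lem:wells}
Let $B(x_i,H)$, $1\le i\le N$, be disjoint balls in $B_1$, and let $\sigma_1,\dots,\sigma_N$ be contact times. For $p\in\R^n$ put
\[
d_i(p)=\Bigl[\min_{|y|=H}\bigl(Z_{\sigma_i}(x_i+y)-Z_{\sigma_i}(x_i)-p\cdot y\bigr)\Bigr]_+.
\]
Then $\sum_i\E\,d_i(p)\le4\Lambda+2|p|$.
\end{lemma}
\begin{proof}
Put $Y_t(x)=Z_t(x)-p\cdot x$. Call $i$ \emph{active} at time $t$ if $\sigma_i=t$ and $d_i(p)>0$. In that case convexity gives
\begin{equation}\label{eq:well}
Y_t(x)\ge Y_t(x_i)+d_i(p)\qquad\text{whenever }|x-x_i|\ge H.
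\end{equation}
Two indices cannot be active at the same time, since each center would then be lower than the other.

Fix $X_{-1}\in\partial B_1$. Let $X_t=x_i$ if $i$ is active at time $t$, and let $X_t=X_{t-1}$ if no index is. Put $\gamma_t=Y_t(X_{t-1})-Y_t(X_t)$. Let $\tau\le T$ be the first time at which $Z_t$ vanishes on all of $\Bc_1$. Every $\sigma_i$ is at most $\tau$, and each index is active at most once. So \eqref{eq:well} gives $\gamma_t\ge0$ and
\[
\sum_id_i(p)\le\sum_{t=0}^\tau\gamma_t.
\]

Consider $\Phi_t=\max_{\Bc_1}Z_t-Y_t(X_t)$. We have $-|p|\le\Phi_t\le2\Lambda+|p|$ and $\Phi_0\ge\gamma_0-|p|$. For $t<\tau$, let $\bar x$ be a maximizer of $s_{r_t}$ on $\Bc_1$, chosen in advance for each unit. It also maximizes $Z_t$, and $Z_t(\bar x)>0$. By \eqref{eq:snell},
\[
\E_t\max_{\Bc_1}Z_{t+1}\ge\E_tZ_{t+1}(\bar x)=Z_t(\bar x)-\ell_t(\bar x),\qquad
\E_tY_{t+1}(X_t)\le Y_t(X_t)-\ell_t(X_t).
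\]
When we subtract, the constant term of $\ell_t$ cancels and we obtain
\[
\E_t[\Phi_{t+1}-\gamma_{t+1}]\ge\Phi_t-2|\nabla\ell_t|.
\]
Sum over $t<\min\{\tau,k\}$ and take expectations. This gives $\E\sum_{t=0}^{\min\{\tau,k\}}\gamma_t\le(2\Lambda+|p|)+|p|+2\Lambda$. Now let $k\to\infty$.
\end{proof}

\subsection{An oscillation that forces a well}
Fix a nonzero real function $\chi\in C_c^\infty(B_1)$. For a large frequency $\omega$ put
\[
\psi(y)=\chi(y)\cos(\omega|y|^2),\qquad M=\omega^{5/2},\qquad R=(n+2)M.
\]
For all sufficiently large $\omega$, every $y\in\R^n$ and every unit vector $e$,
\begin{equation}\label{eq:chirp}
\norm{D^j\psi}_{L^\infty}\le C\omega^j\ \ (j\le3),\qquad\int|\nabla\psi|^2\ge c\omega^2,\qquad
\Bigl|\int_\R\psi(y+te)\,dt\Bigr|\le C\omega^{-1/2}.
\end{equation}
The second bound holds because $\omega^{-2}\int|\nabla\psi|^2\to2\int\chi^2|y|^2$. For the third, take $y\perp e$ and integrate by parts against the Fresnel integral $\int_0^te^{i\omega t'^2}dt'$, which is $O(\omega^{-1/2})$ uniformly in $t$. In particular $|\int\psi|\le C\omega^{-1/2}$.

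Thus $\psi$ nearly cancels along every line. A convex function can therefore correlate with $\Delta\psi$ only if it bends in every direction. To state this, let $L_r(Z)$ be the Lipschitz constant of $Z$ on $\Bc_r$, and put
\[
S(Z)=\min_{|y|=M}\bigl(Z(y)+Z(-y)-2Z(0)\bigr),\qquad
\mathcal A_r(Z)=\avg_{B_{4r}}Z-\avg_{B_1}Z.
\]

\begin{lemma}[Local convexity estimates]\label{lem:local}
Let $Z:\R^n\to\R$ be convex.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\bigl|\int Z\,\Delta\psi\bigr|\le C\omega^{-1/2}\bigl(L_2(Z)+S(Z)\bigr)$.
\item There is $p$ with $|p|\le L_R(Z)$ such that $Z(y)-Z(0)-p\cdot y\ge S(Z)$ for $|y|=R$.
\item If $Z$ has a global minimizer in $\Bc_1$, then $L_r(Z)\le C\mathcal A_r(Z)/r$ for every $r\ge1$.
\end{enumerate}
\end{lemma}
\noindent Appendix~\ref{app:local} contains the proof.

\begin{proposition}[Cost of many oscillations]\label{prop:many}
There are constants $C_*,\omega_*,c>0$, depending only on $n$, with the following property. Let $\omega\ge\omega_*$, and let $Q_i=B(x_i,4Rh)$, $1\le i\le N$, be disjoint balls in $B_1$. Suppose that $u\in C^2(\Bc_1)$ satisfies $\norm{D^2u}_2\le2$ everywhere, and that for each $i$
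\[
u(x)=\frac{|x|^2}2-\frac{C_*h^2}M\,\psi\Bigl(\frac{x-x_i}h\Bigr)\qquad\text{on }B(x_i,h).
\]
If a network with budget $\Lambda$ satisfies
\begin{equation}\label{eq:accuracy}
\sum_{i=1}^N\ \inf_{\ell\text{ affine}}\int_{Q_i}|u_\theta-u-\ell|\le\frac{Nh^{n+2}}{2M},
\end{equation}
then $\Lambda\log(2+\Lambda/h)\ge cM^{-2n}Nh^2$.
\end{proposition}
\begin{proof}
Let $\sigma_i$ be the contact time of $\Bc(x_i,h)$, and define $d_i$ with $H=Rh$. At least $N/2$ terms of \eqref{eq:accuracy} are at most $h^{n+2}/M$. Fix the index $i$ of such a term. Write $\hat v(y)=h^{-2}v(x_i+hy)$ for any function $v$, and let $Z=\hat Z_{\sigma_i}$. Then $\hat u_\theta-\hat u$ is within $1/M$ of an affine function in $L^1(B_{4R})$. Both $\mathcal A_r$ and the pairing with $\Delta\psi$ vanish on affine functions.

By Lemma~\ref{lem:contact}, for $1\le r\le R$,
\[
\E\mathcal A_r(Z)\le\mathcal A_r(\hat u_\theta)\le\mathcal A_r(\hat u)+C/M\le Cr^2.
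\]
The function $Z$ is nonnegative and has a zero in $\Bc_1$. Lemma~\ref{lem:local}(iii) therefore gives
\begin{equation}\label{eq:slopes}
\E L_2(Z)\le C,\qquad\E L_R(Z)\le C_2M.
\end{equation}
The equality in Lemma~\ref{lem:contact}, together with \eqref{eq:chirp}, gives
\[
\E\int Z\,\Delta\psi=\int\hat u_\theta\,\Delta\psi\ge n\int\psi+\frac{C_*}M\int|\nabla\psi|^2-\frac{C\omega^2}M\ge(cC_*-C)\,\omega^{-1/2}.
\]
None of the constants so far depends on $C_*$. By Lemma~\ref{lem:local}(i) and \eqref{eq:slopes}, we can fix $C_*$ so large that $\E S\ge1$, where $S=S(Z)$.

Let $\mathcal G$ be the event that $S\ge1/4$ and $L_R(Z)\le4C_2MS$. Off $\mathcal G$ we have $S\le1/4+L_R(Z)/(4C_2M)$. Hence \eqref{eq:slopes} implies $\E[S\one_{\mathcal G}]\ge1/2$.

On $\mathcal G$, consider the ball of radius $S/(2R)$ about the slope provided by Lemma~\ref{lem:local}(ii). Every $p$ in this ball satisfies $d_i(hp)\ge h^2S/2$. Since $S\le2ML_R(Z)$, it also satisfies
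\[
|p|\le2L_R(Z)\le\min\{2\Lambda/h,\ 8C_2MS\}.
\]
As $S\ge1/4$, the integral of $(1+|p|)^{-n}$ over this ball is at least $c(S/M)^n(MS)^{-n}=cM^{-2n}$. By Tonelli's theorem,
\[
\int_{|p|\le2\Lambda/h}\frac{\E\,d_i(hp)}{(1+|p|)^n}\,dp\ge cM^{-2n}h^2.
\]
Sum over the indices under consideration, of which there are at least $N/2$. By Lemma~\ref{lem:wells}, the sum of the left sides is at most
\[
8\Lambda\int_{|p|\le2\Lambda/h}(1+|p|)^{-n}\,dp\le C\Lambda\log(2+\Lambda/h).\qedhere
\]
\end{proof}

\subsection{The matching lower bound}
\begin{theorem}[Lower bound near the quadratic]\label{thm:lower}
Let $n\ge3$ and $0<\kappa\le1/2$. There are $c,C,\eps_0>0$, depending on $n$ and $\kappa$, such that for each $0<\eps\le\eps_0$ some $u\in C^\infty(\R^n)$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{D^2u-I}_2\le\kappa$ everywhere, and $u=|x|^2/2$ outside $B_{3/4}$.
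\item Every network with $\norm{u_\theta-u}_{L^1(B_1)}\le\eps$, or with $\norm{\nabla u_\theta-\nabla u}_{L^1(B_1)}\le\sqrt\eps$, satisfies
\[
\Lambda(\theta)\ge\frac{c\,\eps^{-(n-2)/2}}{\log(1/\eps)}.
\]
\item On $\Bc_1$, the function $u$ is a uniform limit of functions $\sum_rw_r(A_{r,:}x+b_r)_++a^\top x+a_0$ with real coefficients $w_r$ and $\sum_r|w_r|\,|A_{r,:}|\le C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\chi_1\in C_c^\infty(B_{3/4})$ with $\chi_1=1$ on $B_{1/2}$. For $0<h\le1$ put
\[
\psi_{\rm per}(y)=\sum_{k\in\mathbb Z^n}\psi(y-8Rk),\qquad
v(x)=\frac{C_*h^2}M\chi_1(x)\,\psi_{\rm per}(x/h),\qquad u=\frac{|x|^2}2-v.
\]
By \eqref{eq:chirp}, $\norm{D^2v}_2\le C\omega^{-1/2}$. Fix $\omega\ge\omega_*$ so that (a) holds. From now on constants may depend on $\omega$.

Let the $x_i$ be the points of $8Rh\,\mathbb Z^n$ in $B_{1/4}$. For small $h$, the balls $Q_i$ are disjoint and lie in $B_{1/2}$, and $N\ge ch^{-n}$. The right side of \eqref{eq:accuracy} is then at least $ch^2$. The left side is at most $\norm{u_\theta-u}_{L^1(B_1)}$. By the Poincar\'e inequality on each $Q_i$, it is also at most $Ch\norm{\nabla u_\theta-\nabla u}_{L^1(B_1)}$. Take $h$ to be a large fixed multiple of $\sqrt\eps$. Either hypothesis of (b) then implies \eqref{eq:accuracy}, so $\Lambda\log(2+\Lambda/h)\ge ch^{2-n}$. Unless $\Lambda\ge h^{2-n}$, the logarithm is at most $C\log(1/h)$. This proves (b).

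For (c), expand $\psi_{\rm per}(y)=\sum_\mu\gamma_\mu e^{i\mu\cdot y}$, with rapidly decreasing coefficients independent of $h$. The Fourier transform of $v$ is a combination of translates of that of $\chi_1$, so
\[
\int|\xi|^2|\mathcal Fv(\xi)|\,d\xi\le Ch^2\sum_\mu|\gamma_\mu|\bigl(1+|\mu|^2/h^2\bigr)\le C.
\]
On $[-1,1]$, a $C^2$ function $F$ equals $\int_{-1}^1F''(t')(t-t')_+\,dt'$ plus an affine function. Hence, on $\Bc_1$ and modulo affine functions, each wave $\cos(\xi\cdot x+\beta)$ is a signed mixture of hinges with unit slope and total weight at most $2|\xi|^2$. Each $x_k^2/2$ is such a mixture with weight $2$. Apply Fourier inversion to $v$ and replace the integrals by Riemann sums.
\end{proof}

By (a), $\nabla u$ is injective and is the identity outside $B_{3/4}$. It therefore maps $\Bc_1$ into itself, and $u$ is $1$-Lipschitz there. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus prove \eqref{eq:main}.

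\begin{remark}[Explicit ICNNs]
The bounds \eqref{eq:main} also hold for the path norm of feedforward ReLU ICNNs of unrestricted width and depth. The lower bound transfers by Lemma~\ref{lem:convert}. For the upper bound, unroll the ReLU potential of Theorem~\ref{thm:upper} for $L$ steps from the zero state. The result converges uniformly on $\Bc_1$ as $L\to\infty$, and its path norm $w^\top\sum_{k<L}W^k\nu$ is at most that of the potential.
\end{remark}

\section{Bounded budgets and the Dirichlet problem}\label{sec:dirichlet}
The targets in Theorem~\ref{thm:lower} change with $\eps$. For a fixed target with enough smoothness, the budget need not grow at all. For noninteger $s$, we write $C^s$ for the usual H\"older space.

\begin{theorem}[Bounded budget for smooth targets]\label{thm:bounded}
Let $n<s<n+1$, and let $u\in C^s(\Bc_1)$ satisfy $D^2u\succ0$ on $\Bc_1$. There are networks $\theta_k$ with $\sup_k\Lambda(\theta_k)<\infty$ and $u_{\theta_k}\to u$ in $C^2(\Bc_1)$.
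\end{theorem}
\noindent The proof, in Appendix~\ref{app:bounded}, alternates Theorem~\ref{thm:upper} with mollification in the manner of a Nash--Moser iteration.

The quantities certified by \citet{vln} are the uniform residual and the boundary error. Denote their sum by
\[
\Res(\theta)=\norm{\det D^2u_\theta-f}_{L^\infty(B_1)}+\norm{u_\theta-g}_{L^\infty(\partial B_1)}.
\]

\begin{theorem}[The planar exception]\label{thm:dichotomy}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $n=2$ and $0<\alpha<1$. For every positive $f\in C^\alpha(\Bc_1)$ and every $g\in C^3(\partial B_1)$, there are networks $\theta_k$ with $\sup_k\Lambda(\theta_k)<\infty$ and $\Res(\theta_k)\to0$.
\item Let $n\ge3$, $0<\gamma<(n-2)/2$ and $g=1/2$. There are $\alpha>0$ and $f\in C^\alpha(\Bc_1)$, with $1/2\le f\le2$, such that for all sufficiently small $\eps>0$, every network with $\Res(\theta)\le\eps$ has $\Lambda(\theta)\ge\eps^{-\gamma}$.
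\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use the global Schauder theorem of \citet[Theorem 1.1]{trudinger}. It states that on a bounded uniformly convex domain with $C^3$ boundary, with $C^3$ boundary data and a density that is positive and $C^\alpha$ on the closure, the convex solution is $C^{2+\alpha}$ up to the boundary. Thus $u^*\in C^{2+\alpha}(\Bc_1)$, and $D^2u^*\succ0$ because $f>0$. Apply Theorem~\ref{thm:bounded} with $s=2+\alpha$.

(b) Choose $0<\beta<1/5$ so small that
\begin{equation}\label{eq:beta}
\frac{n-2-15n\beta/2}{2+5(n+1)\beta/2}>\gamma.
\end{equation}
Put $h_k=2^{-k}$ and $\omega_k=h_k^{-\beta}$. Let $\psi_k$, $M_k=h_k^{-5\beta/2}$ and $R_k$ be the objects associated with the frequency $\omega_k$. Choose disjoint balls $\Omega_k\subset B_{1/2}$ of radii $ck^{-2}$. For large $k$, the ball $\Omega_k$ contains $N_k\ge c(k^2M_kh_k)^{-n}$ disjoint balls $B(x_{k,i},4R_kh_k)$. Set
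\[
v_k(x)=\frac{C_*h_k^2}{M_k}\sum_i\psi_k\Bigl(\frac{x-x_{k,i}}{h_k}\Bigr),\qquad
u^*=\frac{|x|^2}2-\sum_{k\ge k_0}v_k,\qquad f=\det D^2u^*.
\]
By \eqref{eq:chirp}, $\norm{v_k}_{C^2}\le Ch_k^{\beta/2}$ and $\norm{v_k}_{C^3}\le Ch_k^{\beta/2-1-\beta}$. With $\alpha=\beta/4$, interpolation gives $\norm{v_k}_{C^{2+\alpha}}\le Ch_k^{\beta/5}$. Hence $f\in C^\alpha$. For large $k_0$ we have $I/2\preceq D^2u^*\preceq2I$ and $1/2\le f\le2$. Also $u^*=1/2$ on $\partial B_1$.

Suppose that $\Res(\theta)\le\eps$. We adapt the barrier argument of \citet[Proposition 6.3]{vln}. Since $f\ge1/2$, we have $|(\det D^2u_\theta)^{1/n}-f^{1/n}|\le2\eps$. Minkowski's determinant inequality gives $\det(H+2\eps I)^{1/n}\ge(\det H)^{1/n}+2\eps$ for $H\succeq0$. Add $\eps(|x|^2-2)$ to either of the functions $u_\theta,u^*$. The result has determinant at least that of the other function, and boundary values at most those of the other. The comparison principle \citep{gutierrez} then gives $|u_\theta-u^*|\le2\eps$ on $B_1$.

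Put $\eps_k=ch_k^2M_k^{-n-1}$, with $c$ small. If $\eps\le\eps_k$, then \eqref{eq:accuracy} holds for the balls in $\Omega_k$. Proposition~\ref{prop:many} gives $\Lambda\log(2+\Lambda/h_k)\ge ck^{-2n}M_k^{-3n}h_k^{2-n}$, and so
\[
\Lambda\ge ck^{-2n-1}h_k^{-(n-2-15n\beta/2)}.
\]
Choose $k$ with $\eps_{k+1}<\eps\le\eps_k$. Then $\eps$ is comparable to $h_k^{2+5(n+1)\beta/2}$, and \eqref{eq:beta} yields $\Lambda\ge\eps^{-\gamma}$ once $\eps$ is small.
\end{proof}

\section{Discussion and limitations}
\paragraph{Remaining gaps.}
For $n\ge3$ the two sides of \eqref{eq:main} differ by a logarithm, which enters when Proposition~\ref{prop:many} averages over the size of the tilt $p$. For $n=2$ we have not proved that $\Lambda_2(\eps)$ is unbounded. For $n\ge3$, the critical H\"older smoothness for a bounded budget lies in $(2,n]$ by Theorem~\ref{thm:bounded} and the proof of Theorem~\ref{thm:dichotomy}(b), but we have not located it.

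\paragraph{Budget, gap and curvature.}
The constructions control the product \eqref{eq:budget}, not its separate factors. The factor $q$ may be very close to one, so the iteration may be slow. The readout $\norm w_1$ may be very small, so the a priori curvature bound $\Lambda^2/\norm w_1$ may be large even when the true Hessians converge. Theorem~\ref{thm:bounded} gives no bound on the width. The lower bounds hold for all choices of these quantities.

\section{Conclusion}
The weight budget needed to approximate Lipschitz convex functions by nonnegative equilibrium networks has growth exponent exactly $(n-2)/2$ in $1/\eps$ for every $n\ge2$. A driftless walk on the slopes attains this exponent, and the inequality for wells shows that no network improves it. In dimension three and above, the sign constraint that guarantees convexity has a polynomial cost, even next to the quadratic potential. On the disk, each Dirichlet problem with a positive H\"older density and $C^3$ boundary data can be solved to any residual with one finite budget.

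\appendix
\numberwithin{equation}{section}
\section{Proofs of the preliminary lemmas}\label{app:basic}
\subsection{Proof of Lemma~\ref{lem:convert}}
Choose $q<1$ larger than the spectral radius of $W$, and choose $\kappa>0$. The vector $\eta=(qI-W)^{-1}(\nu+\kappa\one)$ is positive and satisfies $W\eta+\nu\le q\eta$. If $q$ is close to one and $\kappa$ is small, then $w^\top\eta\le P(v)+\eps$.

Write $A_{r,:}=\nu_re_r^\top$ with unit vectors $e_r$, and consider the system
\[
y_r=\bigl(qy_r+\delta(e_r\cdot x+\varrho)\bigr)_+,\qquad
\tilde z_r=\Bigl(\eta_r^{-1}\Bigl[\sum_kW_{rk}\eta_k\tilde z_k+\nu_r(y_r-\varrho)+b_r\Bigr]\Bigr)_+.
\]
Its recurrent matrix is nonnegative with row sums at most $q$, and its largest input row has norm $\delta$. On $\Bc_\varrho$ its solution is $y_r=e_r\cdot x+\varrho$ and $\tilde z_r=z_r/\eta_r$. The readout weights $w_r\eta_r$ on the units $\tilde z_r$ therefore reproduce $v$, and the expression \eqref{eq:budget} equals $w^\top\eta$.

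Now multiply the input weights and biases by $t$, divide the readout weights by $t$, and replace ReLU by $\phi$. The budget is unchanged. Since $0\le\phi(y)-y_+\le\log2$, contraction shows that the potential changes by at most $(w^\top\eta)\log2/(t\delta)$. Take $t$ large.\qed

\subsection{Proof of Lemma~\ref{lem:mass}}
Let $O'$ be a smaller homothetic copy of $O$ about an interior point. A sufficiently fine mollification $F_t$ satisfies $|\nabla F_t-p|\le L$ on the closure of $O'$. The divergence theorem gives $\int_{O'}\Delta F_t\le L\Per(O')\le L\Per(O)$. The nonnegative measures $\Delta F_t$ converge weakly to $\Delta F$, so $\Delta F(O')\le L\Per(O)$. Let $O'$ increase to $O$.\qed

\section{Proof of the local convexity estimates}\label{app:local}
We prove Lemma~\ref{lem:local}. Choose $p_0\in\partial Z(0)$ and put $V(y)=Z(y)-Z(0)-p_0\cdot y$. Then $V$ is convex, $V\ge0$ and $V(0)=0$. Abbreviate $S=S(Z)$ and $L_r=L_r(Z)$.

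\paragraph{(i)}
The function $V$ is $2L_2$-Lipschitz on $\Bc_2$. Choose a unit vector $e$ with $V(Me)+V(-Me)=S$. Suppose that $y,y'\in B_1$ and $y'=y\pm te$ with $0\le t\le1$. The point $\tilde y=y/(1-t/M)$ lies in $\Bc_2$ and within $2/M$ of $y$. Since $y'=(1-t/M)\tilde y+(t/M)(\pm Me)$, convexity gives
\[
V(y')\le V(\tilde y)+S/M\le V(y)+(4L_2+S)/M.
\]
Let $\operatorname{pr}$ be the orthogonal projection onto $e^\perp$. Applying this bound in both orders to $y$ and $\operatorname{pr}y$, we find $|V-V\circ\operatorname{pr}|\le(4L_2+S)/M$ on $B_1$. Hence
\[
\Bigl|\int(V-V\circ\operatorname{pr})\,\Delta\psi\Bigr|\le C\omega^2(L_2+S)/M=C\omega^{-1/2}(L_2+S).
\]
For $y\in e^\perp$ put $\Psi(y)=\int\psi(y+te)\,dt$. This function is smooth and compactly supported in the unit ball of $e^\perp$. If $\Delta'$ denotes the Laplacian of $e^\perp$, then
\[
\int(V\circ\operatorname{pr})\,\Delta\psi=\int_{e^\perp}V\,\Delta'\Psi=\int\Psi\,d\Delta'(V|_{e^\perp}).
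\]
By \eqref{eq:chirp} and Lemma~\ref{lem:mass}, this is at most $C\omega^{-1/2}L_2$ in absolute value. Since $\int Z\Delta\psi=\int V\Delta\psi$, part (i) follows.

\paragraph{(ii)}
Let $\Gamma$ be the convex function on $\Bc_R$ whose graph is the lower boundary of the convex hull of $\{(y,Z(y)):|y|=R\}$. By Carath\'eodory's theorem there is a convex combination of at most $n+2$ points with
\[
|y_j|=R,\qquad\sum_j\lambda_jy_j=0,\qquad\Gamma(0)=\sum_j\lambda_jZ(y_j).
\]
We may assume that $\lambda_1\ge1/(n+2)$. The point $y=\lambda_1y_1$ then has $|y|\ge M$, and $-y=\sum_{j\ge2}\lambda_jy_j$. The function $V$ is convex, vanishes at the origin and is nondecreasing along rays. Therefore
\[
S\le V(y)+V(-y)\le\sum_j\lambda_jV(y_j)=\Gamma(0)-Z(0).
\]
Take $p\in\partial\Gamma(0)$. For $|y'|=R$ we obtain $Z(y')\ge\Gamma(y')\ge Z(0)+S+p\cdot y'$. Choosing $y'$ in the direction of $p$ shows that $|p|\le L_R$.

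\paragraph{(iii)}
Since $V(y/(4r))\le V(y)/4$, we have $\avg_{B_1}V\le\frac14\avg_{B_{4r}}V$. Thus $\avg_{B_{4r}}V\le\frac43\mathcal A_r(Z)$. For $|y|\le2r$, Jensen's inequality on $B(y,2r)$ gives $V(y)\le2^n\avg_{B_{4r}}V$. Every subgradient of $V$ at a point of $\Bc_r$ therefore has norm at most $C\mathcal A_r(Z)/r$. At a minimizer of $Z$ in $\Bc_1$, the vector $-p_0$ is one of these subgradients. Since $\partial Z=\partial V+p_0$, part (iii) follows.\qed

\section{Proof of the bounded-budget theorem}\label{app:bounded}
In this appendix constants may also depend on $s\in(n,n+1)$. Norms without a stated domain are taken on $\R^n$, and the $C^2$ norm is chosen to dominate the Euclidean norm of the gradient and the spectral norm of the Hessian.

For a function $v$ on $\Bc_\varrho$, let $\overline P_\varrho(v)\in[0,\infty]$ be the infimum of $\liminf_kP(v_k)$ over all sequences of ReLU potentials converging to $v$ uniformly on $\Bc_\varrho$. This functional is subadditive and lower semicontinuous under uniform convergence. Fix an even nonnegative mollifier $\rho_t$ supported in $B_t$. If $v$ is a ReLU potential, then $v*\rho_t$ is a locally uniform limit of convex combinations of its translates. Hence $\overline P_\varrho(v*\rho_t)\le P(v)$.

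\begin{lemma}[One smoothing step]\label{lem:step}
There is $C_3\ge1$ such that, for each $\kappa\in(0,1)$, the following holds with some constant $C_\kappa$. Let $\mu>0$ and $0<h\le1$, and suppose that $\norm r_{C^2}\le\mu$ and $\norm r_{C^s}\le\mu h^{2-s}$. Then $\frac\mu2|x|^2+r=v+r'$ on $\Bc_2$, where
\[
\overline P_2(v)\le C_\kappa\,\mu h^{2-n}\log^2(2/h),\qquad\norm{r'}_{C^2}\le\kappa\mu,\qquad\norm{r'}_{C^s}\le C_3\,\mu h^{2-s}.
\]
\end{lemma}
\begin{proof}
By homogeneity, take $\mu=1$. The function $G=\frac12|x|^2+r$ is convex and $5$-Lipschitz on $\Bc_4$. Let $0<\gamma<1$ and $t=\gamma h$. After rescaling, Theorem~\ref{thm:upper} provides a ReLU potential $v_0$ with
\[
|G-v_0|\le\gamma^sh^2\ \text{ on }\Bc_4,\qquad P(v_0)\le C_\gamma h^{2-n}\log^2(2/h).
\]
Mollification changes $\frac12|x|^2$ by a constant. Let $v$ be $v_0*\rho_t$ minus that constant, so that
\[
G-v=(r-r*\rho_t)+(G-v_0)*\rho_t.
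\]

Put $\beta=s-n\in(0,1)$, and note that $2+\beta\le s$. Interpolation between $C^2$ and $C^s$ gives $\norm r_{C^{2+\beta}}\le Ch^{-\beta}$. Consequently
\[
\norm{r-r*\rho_t}_{C^2}\le C\gamma^\beta,\qquad\norm{r-r*\rho_t}_{C^s}\le2h^{2-s}.
\]
For $j\in\{2,s\}$ we also have
\[
\norm{(G-v_0)*\rho_t}_{C^j(\Bc_3)}\le C\gamma^sh^2t^{-j}=C\gamma^{s-j}h^{2-j}.
\]
Let $r'$ be $G-v$ multiplied by a fixed smooth cutoff that equals one on $\Bc_2$ and is supported in $B_3$. Then $\norm{r'}_{C^s}\le C_3h^{2-s}$ with $C_3$ independent of $\gamma$, and $\norm{r'}_{C^2}\le C\gamma^\beta$. Choose $\gamma$ with $C\gamma^\beta\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Since $(n-2)/(s-2)<1$, we can fix $0<\kappa\le1/2$ such that
\[
\vartheta=\kappa\,(C_3/\kappa)^{(n-2)/(s-2)}<1.
\]
We first show that, for every $\mu_0>0$,
\begin{equation}\label{eq:absorb}
r_0\in C^s(\R^n),\quad\norm{r_0}_{C^2}\le\mu_0\qquad\Longrightarrow\qquad
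\overline P_2\Bigl(\frac{\mu_0|x|^2}{2(1-\kappa)}+r_0\Bigr)<\infty.
\end{equation}
Choose $h_0\le1$ with $\norm{r_0}_{C^s}\le\mu_0h_0^{2-s}$. Put $\mu_k=\kappa^k\mu_0$ and $h_k=(\kappa/C_3)^{k/(s-2)}h_0$, so that $\mu_{k+1}h_{k+1}^{2-s}=C_3\mu_kh_k^{2-s}$. Lemma~\ref{lem:step} can then be applied repeatedly, and gives
\[
\tfrac12\mu_k|x|^2+r_k=v_k+r_{k+1}\ \text{ on }\Bc_2,\qquad\overline P_2(v_k)\le C'\vartheta^k(1+k)^2,
\]
with $C'$ independent of $k$. Sum these identities. Since $r_k\to0$ uniformly, subadditivity and lower semicontinuity prove \eqref{eq:absorb}.

Extend $u$ to a function in $C^s(\R^n)$. Choose $0<\varrho<1/3$ and $\mu_0>0$ with $D^2u\succeq2\mu_0I$ on $\Bc_{1+3\varrho}$. Then $G=u-\mu_0|x|^2/(2(1-\kappa))$ is convex on that ball. First take $t<\varrho$ small. Then use Theorem~\ref{thm:upper} to choose a ReLU potential $v$ uniformly close to $G$ on $\Bc_{1+3\varrho}$. In this way $G-v*\rho_t$ can be made arbitrarily small in $C^2(\Bc_{1+2\varrho})$. Multiplying by a fixed cutoff, we obtain $r_0\in C^s(\R^n)$ with $\norm{r_0}_{C^2}\le\mu_0$ and
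\[
u=v*\rho_t+\Bigl(\frac{\mu_0|x|^2}{2(1-\kappa)}+r_0\Bigr)\qquad\text{on }\Bc_{1+\varrho}.
\]
By \eqref{eq:absorb}, $\overline P_{1+\varrho}(u)<\infty$. Lemma~\ref{lem:convert} now gives network potentials $u_k$ with bounded budgets that converge to $u$ uniformly on $\Bc_{1+\varrho}$.

It remains to obtain convergence in $C^2(\Bc_1)$. In that norm, $u_k*\rho_t\to u*\rho_t$ for each fixed $t<\varrho$, and $u*\rho_t\to u$ as $t\to0$. Since $u_k$ is smooth, $u_k*\rho_t$ is a $C^2(\Bc_1)$ limit of finite convex combinations of translates of $u_k$. Each combination is a network with a block diagonal recurrent matrix and the same $q$, $K_A$ and $\norm w_1$ as $u_k$. It therefore has the same budget. A diagonal sequence completes the proof.
\end{proof}

\end{document}
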